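\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defini}{Definition}[section]
\newcommand{\GG}{\mathbb{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{\bf Minimax Optimality of the Minimum 1-Wasserstein Distance Estimator under Finite Student, Logistic and Gumbel Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite location-scale mixture is hard to learn when its subpopulations nearly coincide or when some scale is close to zero.
General minimax theory for mixtures assumes that the scales stay away from zero, and it needs a strong identifiability condition that the Student family violates.
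How accurately can the mixing distribution be learned without these assumptions?
We answer this for logistic, Gumbel and Student subpopulations, the last with known degrees of freedom above two.
With at most $K$ subpopulations and only a moment bound on the mixing distribution, the minimax rate in $W_1$ is $N^{-1/(4K-2)}$.
The minimum 1-Wasserstein distance estimator attains it with no penalty or constraint.
It also attains the faster local minimax rates, and it is rate optimal when the observations are displaced by a small average amount, where the penalized likelihood estimator can fail.
The same rate holds for multivariate Student mixtures with bounded, unequal and possibly singular scatter matrices.
The upper bounds follow from one sharp inequality that is valid on the whole closed half-plane of locations and scales.
\end{abstract}

\section{Introduction}

Let $f_0$ be a known density on $\RR$ with cumulative distribution function (CDF) $F_0$.
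For $\theta=(\mu,\sigma)$ in $\Theta_+=\RR\times(0,\infty)$, put
\[
F(x|\theta)=F_0\Big(\frac{x-\mu}{\sigma}\Big),\qquad
f(x|\theta)=\frac1\sigma f_0\Big(\frac{x-\mu}{\sigma}\Big).
\]
We include the limits $F(x|\mu,0)=\one(x\ge\mu)$ and write $\Theta=\RR\times[0,\infty)$.
The class $\GG_K$ consists of the distributions $G=\sum_{k=1}^K w_k\{\theta_k\}$ on $\Theta$ with at most $K$ support points, where $\{\theta\}$ is a unit point mass.
The task is to learn $G$ from $N$ independent and identically distributed (IID) observations with CDF $F(x|G)=\sum_k w_kF(x|\theta_k)$.

The likelihood of this model is unbounded, and a common remedy is the penalized maximum likelihood estimator (pMLE) of \citet{CTZ}.
\citet{ZC} studied instead the minimum Wasserstein distance estimator (MWDE), which needs no penalty.
They proved that it exists and is consistent, and asked whether anything is gained by using it.
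Their simulations found a loss of efficiency and no clear gain in robustness.
They gave no rate of convergence for mixtures.

Optimal rates for finite mixtures are usually derived from strong identifiability, which is the linear independence of the parameter derivatives of $F(\cdot|\theta)$ \citep{Chen,HNb}.
Under this condition, \citet{HK} found the minimax rate $N^{-1/(4K-2)}$ for a scalar parameter in a compact set.
\citet{WY} attained it by moments for normal location mixtures, and \citet{WMN} treated vector parameters.
\citet{NW} survey this theory.

There are two obstacles to applying it to location-scale mixtures.
First, the family degenerates as $\sigma\to0$, so the theory excludes the very region where the likelihood fails.
Second, the family may satisfy a differential equation in $(\mu,\sigma)$.
The normal family satisfies the heat equation, which slows estimation \citep{HNa}.
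With two subpopulations the rate is $N^{-1/12}$ rather than $N^{-1/6}$ \citep{HP}.\footnote{Recent work on the normal case includes \emph{Separation-dependent minimax rates for finite location-scale Gaussian mixtures} (arXiv:2612.46005) and \emph{Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances} (arXiv:2612.49006).}
In infinite mixtures, such equations can destroy identifiability \citep{Le}.
The Student family, the standard robust replacement for the normal \citep{PM}, also satisfies a second order equation.
To our knowledge its minimax rate has not been determined.

This paper removes both obstacles for the Student family, and the first for a large class that contains the logistic and Gumbel families.
For these families, with more than one degree of freedom in the Student case, we prove that all $G,G'\in\GG_K$ satisfy
\begin{equation}\label{eq:intro}
W_1(G,G')\le C\Big\{D+\Big(\int\sigma\,dG\Big)^{\frac{2K-2}{2K-1}}D^{\frac1{2K-1}}\Big\},
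\qquad D=W_1\big(F(\cdot|G),F(\cdot|G')\big).
\end{equation}
The constant depends only on $K$ and $f_0$.
The weights, locations and scales are unrestricted.
If $f_0$ has a finite moment of order above two, it follows that the MWDE based on $W_1$ attains the minimax rate $N^{-1/(4K-2)}$ under a moment bound on $G$.
Thus the differential equation of the Student family costs nothing in rate.
The reason is that it is elliptic, which lets us bound a flow from $G$ to $G'$ by the maximum modulus principle.

Section~\ref{sec:main} proves \eqref{eq:intro}, derives the minimax rates and makes a comparison with the pMLE.
Section~\ref{sec:ex} verifies the conditions for specific families, and Section~\ref{sec:con} concludes.
The Appendix proves two lemmas, including the elliptic argument.

\section{Wasserstein Distance and the Optimality of the Minimum Distance Estimator}\label{sec:main}

\subsection{Wasserstein Distance}

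We identify $\theta$ with the complex number $\mu+i\sigma$ and use the Euclidean ground distance on $\Theta$ and on $\RR$.
A finitely supported signed measure $H$ on $\Theta$ is \emph{balanced} if $H(\Theta)=0$.
For such $H$, let $|H|$ be its total variation, let $F(\cdot|H)=\int F(\cdot|\theta)\,dH$, and put
\[
\|H\|_W=\sup\Big\{\int\psi\,dH:\ \psi\text{ is 1-Lipschitz}\Big\},\qquad
D(H)=\|F(\cdot|H)\|_1 .
\]
Then $W_1(G,G')=\|G-G'\|_W$ and $W_1(F(\cdot|G),F(\cdot|G'))=D(G-G')$.

We measure the overlap of two subpopulations by the hyperbolic distance on $\Theta_+$, whose length element is $|d\theta|/\sigma$.
It is invariant under $\theta\mapsto a\theta+b$ for $a>0$ and real $b$.
The distance from $\theta$ to $(0,1)$ tends to infinity exactly when $|\mu|+|\log\sigma|$ does.
A finite subset of $\Theta$ is \emph{$(r,\epsilon)$-sparse} if each hyperbolic ball of radius $\epsilon$ contains at most $r+1$ of its points.
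Every set of at most $2K$ points is $(2K-1,\epsilon)$-sparse.

\begin{defini}
An infinitely differentiable density $f_0$ is \emph{regular} if
\[
\int(1+|x|)^{l+1}|f_0^{(l)}(x)|\,dx<\infty\quad\text{for all }l\ge0 .
\]
It is \emph{free} if the functions $\partial_\mu^a\partial_\sigma^bF(\cdot|\theta)$, with $a,b\ge0$ and $\theta\in\Theta_+$, are linearly independent.
\end{defini}

Freeness is strong identifiability of every order.
Regularity implies that $F_0-\one_{[0,\infty)}$ is integrable.
It also makes $\theta\mapsto F(\cdot|\theta)-F_0$ a smooth map from $\Theta_+$ to $L^1(\RR)$.
Indeed, with $z=(x-\mu)/\sigma$, each derivative of positive order is a power of $\sigma$ times a combination of terms $z^jf_0^{(l)}(z)$ with $j\le l+1$.

The Pearson type IV densities are
\begin{equation}\label{eq:pearson}
f_0(x)\propto(1+x^2)^{-(\nu+1)/2}\exp(\lambda\arctan x).
\end{equation}
The choice $\lambda=0$ gives the Student family with $\nu$ degrees of freedom, up to the unit of scale.
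These densities are regular when $\nu>1$.
We have $\sigma F_\mu=-f_0(z)$, $\sigma F_\sigma=-zf_0(z)$ and $\sigma^2(F_{\mu\mu}+F_{\sigma\sigma})=(1+z^2)f_0'(z)+2zf_0(z)$.
Hence
\begin{equation}\label{eq:pde}
\sigma(F_{\mu\mu}+F_{\sigma\sigma})+\lambda F_\mu+(1-\nu)F_\sigma=0,
\end{equation}
so they are not free.
We work under the following condition.

\medskip\noindent
{\bf Condition (C).} \emph{Either $f_0$ is regular and free, or $f_0$ has the form \eqref{eq:pearson} with $\nu>1$.}

\subsection{An Inverse Bound on the Closed Half-plane}

\begin{thm}\label{thm:inverse}
Assume (C). Let $K,r\ge1$ be integers and $\epsilon>0$.
There is a constant $C=C(f_0,K,r,\epsilon)$ such that, whenever the supports of $G,G'\in\GG_K$ have an $(r,\epsilon)$-sparse union,
\begin{equation}\label{eq:inverse}
W_1(G,G')\le C\{D+s^{1-1/r}D^{1/r}\},\qquad D=D(G-G'),\quad s=\int\sigma\,dG .
\end{equation}
In particular, \eqref{eq:intro} holds for all $G,G'\in\GG_K$.
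\end{thm}

The proof uses two lemmas about a compact set $B\subset\Theta_+$.
They are proved in the Appendix.

\begin{lemma}\label{lem:flow}
Assume (C). Let $H_m$ be nonzero balanced measures whose supports $Z_m\subset B$ have at most $n$ points.
Along a subsequence, $D(H_m)>0$ and the following hold.
\begin{enumerate}
\item $F(\cdot|H_m)/D(H_m)$ converges in $L^1$ to a continuous function.
\item There are an open disc $\Omega\supset B$ and a constant $C_1$, both independent of $m$, and vector fields $J_m$ on $\Omega$ with
\begin{equation}\label{eq:flow}
\dv J_m=H_m,\qquad |J_m(\zeta)|\le C_1D(H_m)\prod_{\theta\in Z_m}|\zeta-\theta|^{-1}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:tree}
If \eqref{eq:flow} holds and the sets $Z_m$ are $(r,\epsilon)$-sparse, then
\[
\|H_m\|_W\le C|H_m|^{1-1/r}D(H_m)^{1/r}
\]
with $C$ independent of $m$.
\end{lemma}

For free densities on a compact set, the resulting bound is in essence that of \citet{HK} and \citet{WMN}.
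The new steps are the case \eqref{eq:pearson} and the passage to all of $\Theta$.
The latter separates scales in the manner of a profile decomposition \citep{Ger}.

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
If the theorem fails, there are pairs $(G_m,G_m')$ that violate \eqref{eq:inverse} with $C=m$.
We show that \eqref{eq:inverse} holds with a fixed constant along a subsequence, which is a contradiction.
We drop the index $m$ and write $H=G-G'$.

\emph{Step 1: clusters.}
Label the points in the union of the supports.
After passing to a subsequence, their number is constant, and each point has scale always zero or always positive.
We may also assume that each hyperbolic distance between points of positive scale is either bounded or tends to infinity.
Being at bounded distance is an equivalence relation.
Call its classes $Y_1,Y_2,\dots$

Choose $\theta_j=(\mu_j,\sigma_j)\in Y_j$ and set $b_j=H(Y_j)$.
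Let $H_j$ be the image of $H|_{Y_j}-b_j\{\theta_j\}$ under $\theta\mapsto(\theta-\mu_j)/\sigma_j$.
It is balanced, and its support is $(r,\epsilon)$-sparse and lies in a fixed compact subset of $\Theta_+$.
We may assume that each $H_j$ either is always zero or satisfies the conclusions of both lemmas.
Finally, put
\[
H_0=H|_{\{\sigma=0\}}+\sum_{j\ge1}b_j\{(\mu_j,0)\}.
\]
Then $F(\cdot|H_0)$ is a step function with at most $2K$ jumps, $\|H_0\|_W=D(H_0)$, and
\begin{equation}\label{eq:decomp}
F(x|H)=F(x|H_0)+\sum_{j\ge1}g_j\Big(\frac{x-\mu_j}{\sigma_j}\Big),\qquad
g_j=F(\cdot|H_j)+b_j(F_0-\one_{[0,\infty)}).
\end{equation}

\emph{Step 2: different clusters do not cancel.}
Let $e=\max_{j\ge1}\sigma_j\{D(H_j)+|b_j|\}$, with $e=0$ if there are no clusters.
We claim that $e\le CD$ along a subsequence.
Otherwise we may assume that $e>0$, that $D/e\to0$, and that the maximum occurs at $j=1$.
The ratio $D/e$ is unchanged by a common change of location and scale, so we may take $\theta_1=(0,1)$.

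By Lemma~\ref{lem:flow}, each $\sigma_jg_j/e$ converges in $L^1$ along a subsequence.
For $j\ge2$ we have $|\mu_j|+|\log\sigma_j|\to\infty$.
If $h$ is bounded with compact support, then $\sigma_j^{-1}h((x-\mu_j)/\sigma_j)\to0$ in measure on bounded intervals.
This is clear in each of the cases $\sigma_j\to\infty$, $\sigma_j\to0$, and $|\mu_j|\to\infty$ with $\sigma_j$ bounded.
The rescaling preserves the $L^1$ norm and such $h$ are dense in $L^1$.
Therefore $e^{-1}g_j((x-\mu_j)/\sigma_j)\to0$ in measure on bounded intervals for $j\ge2$.

Along a further subsequence, $b_1/e\to b$ and $F(\cdot|H_1)/e\to g$ in $L^1$, where $g$ is continuous and $\|g\|_1+|b|=1$.
Divide \eqref{eq:decomp} by $e$.
The left side tends to zero in $L^1$.
Hence $g+bF_0$ is the limit, in measure on bounded intervals, of step functions with at most $2K+1$ jumps.
We may assume that the jump points converge in $[-\infty,\infty]$.
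Then $g+bF_0$ is locally constant off a finite set, and by continuity it equals a constant $c$.
Since $g=c-bF_0$ is integrable, $c=b=0$ and $g=0$.
This contradicts $\|g\|_1+|b|=1$ and proves the claim.

\emph{Step 3: adding the bounds.}
By \eqref{eq:decomp} and Step 2, $\|H_0\|_W\le D+\sum_j\sigma_j\|g_j\|_1\le CD$.
The triangle inequality gives
\[
\|H\|_W\le\|H_0\|_W+\sum_{j\ge1}\sigma_j|b_j|+\sum_{j\ge1}\sigma_j\|H_j\|_W
\le CD+\sum_{j\ge1}\sigma_j\|H_j\|_W .
\]
Next, $|H_j|\le2\{G(Y_j)+G'(Y_j)\}\le4G(Y_j)+2|b_j|$.
All scales in $Y_j$ are comparable to $\sigma_j$, so $\sigma_j|H_j|\le C(s+D)$.
By Lemma~\ref{lem:tree},
\[
\sigma_j\|H_j\|_W\le C(\sigma_j|H_j|)^{1-1/r}\{\sigma_jD(H_j)\}^{1/r}\le C(s+D)^{1-1/r}D^{1/r}.
\]
This yields \eqref{eq:inverse} along the subsequence.
\end{proof}

\subsection{Minimax Optimality of MWDE}

Let $F_N$ be the empirical CDF of the data $x_1,\dots,x_N$.
The MWDE $\hat G_N$ of order $p\ge1$ is a measurable minimizer of $W_p(F_N,F(\cdot|G))$ over all of $\GG_K$; see \citet{ZC} for its existence.
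For any $G^*\in\GG_K$, write $\Delta=W_p(F_N,F(\cdot|G^*))$.
The triangle inequality and $W_1\le W_p$ give $D(\hat G_N-G^*)\le2\Delta$.
Under (C), every data set therefore satisfies
\begin{equation}\label{eq:oracle}
W_1(\hat G_N,G^*)\le C\Big\{\Delta+\Big(\int\sigma\,dG^*\Big)^{\frac{2K-2}{2K-1}}\Delta^{\frac1{2K-1}}\Big\}.
\end{equation}
From now on we take $p=1$.

We allow the data to be displaced.
Let $X_1,\dots,X_N$ be IID from $F(\cdot|G^*)$, and suppose only that
\begin{equation}\label{eq:displace}
N^{-1}\sum_{n=1}^N\EE|x_n-X_n|\le\rho
\end{equation}
for some $\rho\in[0,1]$.
The displacements may depend on the whole sample, and $\rho=0$ is the usual model.
For $\mathcal U\subset\GG_K$, let $\mathcal R_N(\tilde G,\mathcal U)$ be the supremum of $\EE W_1(\tilde G,G^*)$ over $G^*\in\mathcal U$ and all displacements obeying \eqref{eq:displace}.
Fix $q>2$ and $R>0$, and put
\[
\GG_K(R)=\Big\{G\in\GG_K:\int|\theta|^q\,dG\le R^q\Big\}.
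\]
The lower bounds use the condition
\begin{equation}\label{eq:L}
f_0>0\quad\text{and}\quad\limsup_{u\to0}\int\frac{f_0^{(l)}(x-u)^2}{f_0(x)}\,dx<\infty\quad\text{for all }l\ge1 .
\end{equation}

\begin{thm}\label{thm:minimax}
Assume (C) and that $f_0$ has a finite $q$th moment.
The following hold with constants independent of $N$ and $\rho$.
\begin{enumerate}
\item $\mathcal R_N(\hat G_N,\GG_K(R))\le C(N^{-1/2}+\rho)^{1/(2K-1)}$.
\item Let $G_0$ have exactly $K_0\le K$ support points, all in $\Theta_+$, with $\int|\theta|^qdG_0<R^q$.
Let $\mathcal U=\{G\in\GG_K(R):W_1(G,G_0)\le\tau\}$. For every sufficiently small $\tau>0$,
\[
\mathcal R_N(\hat G_N,\mathcal U)\le C(N^{-1/2}+\rho)^{1/(2K-2K_0+1)}.
\]
\item If \eqref{eq:L} also holds, then every estimator satisfies the reverse inequalities in 1 and 2, with $C$ replaced by some $c>0$.
\end{enumerate}
\end{thm}

The estimator does not use $R$, $\rho$ or $G_0$.
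When $K_0=K$ and $\rho=0$, its rate is $N^{-1/2}$.

\begin{proof}
Let $F^*=F(\cdot|G^*)$.
Its $q$th moment is bounded uniformly over $\GG_K(R)$.
Applying the Cauchy--Schwarz inequality at each $x$, and then Markov's inequality, we get
\begin{equation}\label{eq:emp}
\EE\Delta\le\rho+N^{-1/2}\int\sqrt{F^*(1-F^*)}\,dx\le\rho+CN^{-1/2}.
\end{equation}
Since $\int\sigma\,dG^*\le R$, Conclusion 1 follows from \eqref{eq:oracle} and Jensen's inequality.

For Conclusion 2, let $r=2K-2K_0+1$.
Choose $\epsilon$ so that the support points of $G_0$ are more than $4\epsilon$ apart in hyperbolic distance.
For small $\tau$, every $G\in\GG_K$ with $W_1(G,G_0)\le2\tau$ has a support point within $\epsilon$ of each of them.
A ball of radius $\epsilon$ then contains at most $K-K_0+1$ support points of $G$.
So the supports of any two such distributions have an $(r,\epsilon)$-sparse union.

By \eqref{eq:oracle}, there is $\Delta_0>0$ such that $\Delta\le\Delta_0$ implies $W_1(\hat G_N,G_0)\le2\tau$ for all $G^*\in\mathcal U$.
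In that case Theorem~\ref{thm:inverse} gives $W_1(\hat G_N,G^*)\le C(\Delta+\Delta^{1/r})$.
When $\Delta>\Delta_0$, \eqref{eq:oracle} gives the bound $C\Delta$.
Now take expectations and use \eqref{eq:emp}.

Conclusion 3 uses the standard moment matching construction \citep{HK,WY}.
It suffices to treat $\mathcal U$, since the global bound follows by taking $K_0=1$.
Replace the term $w_1\{(\mu_1,\sigma_1)\}$ of $G_0$ by
\[
w_12^{1-r}\sum_j\binom rj\{(\mu_1+\sigma_1jt,\sigma_1)\}.
\]
Summing over even $j\in[0,r]$ defines $G_t$, and summing over odd $j$ defines $G_t'$.
For small $t>0$, both lie in $\mathcal U$ and $W_1(G_t,G_t')\ge w_1\sigma_1t$.

The difference of the two mixture CDFs is an $r$th finite difference.
It is thus a constant times $t^r$ times an average of $F_0^{(r)}(z-u)$ over $u\in[0,rt]$, where $z=(x-\mu_1)/\sigma_1$.
Also $f(\cdot|G_t)\ge w_12^{1-r}f(\cdot|\mu_1,\sigma_1)$.
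Regularity and \eqref{eq:L} give
\[
D(G_t-G_t')\le Ct^r,\qquad \chi^2\big(f(\cdot|G_t'),f(\cdot|G_t)\big)\le Ct^{2r}.
\]
If $t=c'N^{-1/(2r)}$ with $c'$ small, the laws of the two samples are at total variation distance at most $1/2$.
If $t=c'\rho^{1/r}$, an optimal coupling displaces a sample from $G_t$ into a sample from $G_t'$ while obeying \eqref{eq:displace}.
In both cases Le Cam's two-point inequality bounds the risk below by a constant times $t$.
\end{proof}

The result extends to multivariate Student mixtures by projection, a device used for normal mixtures by \citet{ZC} and \citet{Doss}.
Let a subpopulation be the law of $\mu+\Sigma^{1/2}Y$, where $Y$ is a standard $d$-variate Student vector.
Restrict the parameters to $|\mu|\le R$ and $0\preceq\Sigma\preceq R^2I$, with ground distance $|\mu-\mu'|+\|\Sigma-\Sigma'\|$.
For a unit vector $a$, let $G_a$ be the image of $G$ under $(\mu,\Sigma)\mapsto(a^\top\mu,(a^\top\Sigma a)^{1/2})$.
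Let $F_{N,a}$ be the empirical CDF of the $a^\top x_n$.
The sliced MWDE \citep{Kol} minimizes $\int W_1(F_{N,a},F(\cdot|G_a))\,da$ over mixing distributions with at most $K$ support points in this parameter set.
Here $da$ is the uniform distribution on the sphere.

\begin{thm}\label{thm:multi}
Fix $d$, $K$, $R$ and $\nu>2$.
For IID data from this model, the minimax risk under $W_1$ has exact order $N^{-1/(4K-2)}$, and the sliced MWDE attains this order.
\end{thm}

\begin{proof}
Let $v$ be a vector and $S$ a symmetric matrix with $|v|+\|S\|=1$.
Then $|a^\top v|+|a^\top Sa|>0$ for almost every $a$.
By compactness, the probability that this quantity is at most $c$ tends to zero with $c$, uniformly in $(v,S)$.
Also $|\sigma^2-\sigma'^2|\le2R|\sigma-\sigma'|$ for $\sigma,\sigma'\in[0,R]$.

Given $G$ and $G'$, apply a union bound to the pairs among their at most $2K$ support points.
On a set of directions of probability at least $1/2$, the projection shrinks none of their distances by more than a fixed factor.
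For these directions,
\[
W_1(G,G')^{2K-1}\le CW_1(G_a,G_a')^{2K-1}\le CD(G_a-G_a'),
\]
by \eqref{eq:intro} and the boundedness of the parameters.
Integrating over $a$ shows that the estimator $\hat G$ satisfies
\[
W_1(\hat G,G^*)^{2K-1}\le C\int W_1(F_{N,a},F(\cdot|G_a^*))\,da .
\]
The upper bound follows from \eqref{eq:emp} and Jensen's inequality.

For the lower bound, use $G_t$ and $G_t'$ with $K_0=1$, common scatter $R^2I$ and shifts along the first axis.
Each derivative of the Student density, shifted by a bounded amount, is at most a constant times the density.
So the same $\chi^2$ bound holds.
\end{proof}

\subsection{Penalized Maximum Likelihood Estimator}

The pMLE, as used by \citet{ZC}, maximizes
\[
p\ell_N(G)=\sum_{n=1}^N\log f(x_n|G)-N^{-1/2}\sum_{k=1}^K\{s_x^2/\sigma_k^2+\log\sigma_k^2\},
\]
where $s_x^2$ is the sample variance.
Minimum distance estimators are stable in their own distance \citep{DL}, while mixture likelihoods are known to be sensitive to ties.
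The next statement makes the contrast precise.

\begin{prop}\label{prop:pmle}
Let $f_0$ be logistic, Gumbel, or Student with $\nu>2$.
Let $G^*$ have exactly $K\ge2$ support points, all in $\Theta_+$.
Replace each observation by $0$ independently with probability $\kappa\in(0,1)$.
There are $c,C>0$ such that, for all sufficiently small $\kappa$,
\[
\limsup_{N\to\infty}\EE W_1(\hat G_N,G^*)\le C\kappa,\qquad
\liminf_{N\to\infty}W_1(\hat G_N^{\rm pMLE},G^*)\ge c\quad\text{almost surely}.
\]
\end{prop}

\begin{proof}
The first bound is Conclusion 2 of Theorem~\ref{thm:minimax} with $\rho=\kappa\EE|X_1|$; its conditions are verified in Section~\ref{sec:ex}.
For the second, give weight $1/2$ to $(0,N^{-1/2})$ and place the other subpopulations at $(0,1)$.
By the strong law, this choice has $p\ell_N\ge(\kappa/2+o(1))N\log N$.
On the other hand, $p\ell_N\le O(N)$ uniformly when all scales exceed a fixed positive number.
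Hence the smallest scale of the pMLE tends to zero.

Surround the support points of $G^*$ by disjoint closed discs in $\Theta_+$ of a common radius $c'$.
Eventually one of them contains no support point of the pMLE.
The error is then at least $c'\min_kw_k^*$.
\end{proof}

This does not conflict with the simulations of \citet{ZC}.
Distant outliers make $\rho$ large, and we claim no protection against them.

\section{Examples}\label{sec:ex}

\subsection{Student, Logistic and Gumbel Mixtures}

\begin{prop}\label{prop:free}
Let $U$ and $V$ be independent gamma variables with shapes $a,b>0$.
The densities of $\log U$, $-\log U$ and $\log(U/V)$ are regular and free, have all moments, and satisfy \eqref{eq:L}.
The densities \eqref{eq:pearson} satisfy \eqref{eq:L}.
\end{prop}

When $a=b=1$, the variable $-\log U$ is Gumbel and $\log(U/V)$ is logistic.
Thus all of Theorem~\ref{thm:minimax} applies to these families.
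It applies to \eqref{eq:pearson} when $2<q<\nu$.

\begin{proof}
The stated properties are preserved by reflection, so we may omit $-\log U$.
For $\log(U/V)$ and for \eqref{eq:pearson}, we have $|f_0^{(l)}(x-u)|\le C_lf_0(x)$ when $|u|\le1$.
For $\log U$, we have $f_0\propto\exp(ax-e^x)$, and $f_0^{(l)}/f_0$ is a polynomial in $e^x$.
The integrals in \eqref{eq:L} are then bounded for $|u|\le1/2$, because $2e^{-1/2}>1$.
In both gamma cases all derivatives of $f_0$ decay exponentially, which gives regularity and the moments.

It remains to prove freeness.
The moment generating function $\varphi(t)$ is proportional to $\Gamma(a+t)$ or to $\Gamma(a+t)\Gamma(b-t)$.
Its poles on the negative axis are simple and lie at $-(a+m)$ for $m=0,1,\dots$
Suppose there is a nontrivial linear relation among the derivatives of $F(\cdot|\theta)$.
Differentiate it in $x$, take the Laplace transform near $t=0$, and continue meromorphically.
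We obtain a finite sum
\[
\sum_\sigma\sum_lE_{\sigma l}(t)\,t^l\varphi^{(l)}(\sigma t)=0 ,
\]
where the $E_{\sigma l}$ are real linear combinations of functions $t^je^{\mu t}$, not all zero.
Rescale so that the largest $\sigma$ that occurs is $1$, and take the largest $l$ with $E_{1l}\ne0$.

Call $m$ \emph{shared} if $\sigma(a+m)=a+m'$ for some integer $m'\ge0$ and some $\sigma<1$ in the sum.
If $m$ is not shared, the coefficient of the pole of order $l+1$ at $-(a+m)$ shows that $E_{1l}(-a-m)=0$.
By Rolle's theorem, $E_{1l}$ has finitely many real zeros.
So all but finitely many $m$ are shared.

If one $\sigma$ shares two values of $m$, then both $\sigma$ and $a$ are rational.
Hence $a=u/v$ in lowest terms, and every large $m$ is shared by a rational $\sigma=g/h$ in lowest terms, with $h>1$.
The equation $g(u+vm)=h(u+vm')$ implies that $h$ divides $u+vm$.
There are finitely many $h$, but $u+vm$ is prime infinitely often by Dirichlet's theorem.
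This is a contradiction.
\end{proof}

\subsection{Other Location-scale Families}

Some condition on $f_0$ is needed, since the normal family has a slower rate when $K=2$.
However, densities that are not free are exceptional.

\begin{prop}\label{prop:generic}
Let $f_0$ and $f_1$ be infinitely differentiable densities, with $f_1$ free.
Then $(1-t)f_0+tf_1$ is free for all $t\in[0,1]$ with at most one exception.
\end{prop}

\begin{proof}
Regard $\Theta_+$ as the group of maps $x\mapsto\mu+\sigma x$.
It acts on smooth functions by $g\mapsto g((\cdot-\mu)/\sigma)$.
The action extends to the convolution algebra $\mathcal B$ of finite linear combinations of point masses and their derivatives.
A density fails to be free exactly when a nonzero element of $\mathcal B$ annihilates its CDF.

The algebra $\mathcal B$ has no zero divisors.
To see this, order the group lexicographically by $(\sigma,\mu)$.
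Multiplication on either side preserves this order.
So the part of a convolution at the product of the two largest support points is the convolution of the parts at those points.
After translation to the identity, this is a product of nonzero elements of the universal enveloping algebra, and hence is nonzero.

Any nonzero $S,T\in\mathcal B$ have a nonzero common left multiple, by the counting argument of \citet{Tam}.
Suppose they have order at most $m$ and support in the finite set $Z$.
The group is solvable, hence amenable as a discrete group, so there is a finite set $A$ with $\#(AZ)<\frac32\#A$.
The elements of order at most $M$ supported on $A$ form a space of dimension $\binom{M+2}2\#A$.
On pairs from this space, the map $(S',T')\mapsto S'*S-T'*T$ has rank at most $\binom{M+m+2}2\#(AZ)$.
For large $M$ its kernel is nontrivial, which gives $S'*S=T'*T\ne0$.

If two values of $t$ were exceptional, one nonzero element would annihilate both CDFs.
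It would then annihilate the CDF of $f_1$, which is a linear combination of them.
This contradicts the freeness of $f_1$.
\end{proof}

For example, take $f_0$ normal and $f_1$ logistic.
The exception is $t=0$.
Regularity and \eqref{eq:L} are preserved by convex combinations.
Hence for each fixed $t\in(0,1]$, the family generated by $(1-t)f_0+tf_1$ has minimax rate $N^{-1/(4K-2)}$.

\section{Conclusion}\label{sec:con}

For logistic and Gumbel mixtures, and for Student mixtures with more than two degrees of freedom, the MWDE based on $W_1$ is minimax rate optimal under a moment bound on the mixing distribution.
This holds however close the subpopulations are and however small their scales.
The estimator also has an optimal response to small displacements of the data, which the pMLE lacks.

These results concern rates, so they are compatible with the loss of efficiency seen in simulations.
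Our constants come from compactness and are not explicit.
We assume that the global minimum is found.
For $p>1$ we obtain the bound \eqref{eq:oracle} but do not claim optimality.

\section*{Appendix}

In proving Lemma~\ref{lem:flow}, we may assume that each $Z_m$ has exactly $n$ points $\theta_k=(\mu_k,\sigma_k)$ and that these converge.
Let $Z_\infty\subset B$ be the set of limits.
It suffices to find $\eta_m>0$ with two properties:
\eqref{eq:flow} holds with $\eta_m$ in place of $D(H_m)$, and $F(\cdot|H_m)/\eta_m$ converges in $L^1$ to a \emph{nonzero} continuous function.
Then $D(H_m)/\eta_m$ has a positive finite limit, and the lemma follows.

\begin{proof}[\bf Proof of Lemma~\ref{lem:flow} for regular free densities]
Let $Q\subset\Theta_+$ be a compact rectangle containing $B$, with sides parallel to the axes.
For $0\le a,b<n$, let $\Lambda_{ab}\psi$ be the divided difference of $\psi$ at $\mu_1,\dots,\mu_{a+1}$ in the first variable and at $\sigma_1,\dots,\sigma_{b+1}$ in the second.
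Repeated nodes are allowed.
These functionals are dual to the Newton polynomials
\[
P_{ab}(\theta)=\prod_{k\le a}(\mu-\mu_k)\prod_{k\le b}(\sigma-\sigma_k).
\]
The Newton interpolant of a smooth $\psi$ agrees with $\psi$ on $Z_m$, so
\begin{equation}\label{eq:newton}
\int\psi\,dH_m=\sum_{a,b}h_{ab}\Lambda_{ab}\psi,\qquad h_{ab}=\int P_{ab}\,dH_m .
\end{equation}
Put $\eta_m=\max|h_{ab}|$, which is positive, and note that $h_{00}=0$.

By the Hermite--Genocchi formula, $\Lambda_{ab}\psi$ is the integral of $\partial_\mu^a\partial_\sigma^b\psi$ at convex combinations of the nodes, over a fixed product of simplices.
It is therefore continuous in the nodes, also for smooth $L^1$-valued $\psi$.
Along a subsequence the ratios $h_{ab}/\eta_m$ converge.
Then $F(\cdot|H_m)/\eta_m$ converges in $L^1$ to $x\mapsto T(F(x|\cdot))$, where $T$ is a finite combination of derivatives at points of $Q$.
The values of $T$ on the limiting Newton polynomials are the limits of $h_{ab}/\eta_m$, so $T\ne0$.
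The limit function is continuous, and it is nonzero by freeness.

Let $\Omega$ be an open disc containing $Q$, and put $\Phi(\zeta)=\int(\zeta-\theta)^{-1}dH_m(\theta)$.
By \eqref{eq:newton}, $|\Phi|\le C\eta_m$ on $\partial\Omega$.
The function $\Phi(\zeta)\prod_k(\zeta-\theta_k)$ is a polynomial, so its modulus is at most $C\eta_m$ throughout $\Omega$.
The vector field $J_m=\overline\Phi/(2\pi)$ has divergence $H_m$ and obeys the required bound.
\end{proof}

The densities \eqref{eq:pearson} are known as Poisson kernels for equation \eqref{eq:pde} \citep{Baldi,CS}.
Learning $H_m$ thus resembles locating point sources from boundary data, which \citet{EH} did for the Laplacian with holomorphic moments.
Here holomorphic functions of $\theta$ are no longer solutions in general.
We use instead the similarity principle of \citet{Bers} and \citet{Vek}, whose short proof is included in Step 2.

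\begin{proof}[\bf Proof of Lemma~\ref{lem:flow} for Pearson type IV densities]
\emph{Step 1: the flow.}
Choose an open disc $\Omega\supset B$ with $\overline\Omega\subset\Theta_+$.
Let $\gamma(\sigma)=\sigma^{1-\nu}$, let $\beta'(\sigma)=\lambda\sigma^{-\nu}$, and define
\[
M=\begin{pmatrix}\gamma&-\beta\\ \beta&\gamma\end{pmatrix},\qquad
L\psi=\dv(M\nabla\psi)=\gamma(\psi_{\mu\mu}+\psi_{\sigma\sigma})+\beta'\psi_\mu+\gamma'\psi_\sigma .
\]
Call $\psi\in C^\infty(\overline\Omega)$ a \emph{solution} if $L\psi=0$.
By \eqref{eq:pde}, $F(x|\cdot)$ and $f(x|\cdot)$ are solutions for each real $x$, and so are constants.
The adjoint is $L^*u=\dv(M^\top\nabla u)$.
Both operators are uniformly elliptic with smooth coefficients and no term of order zero.
Their Dirichlet problems are therefore uniquely solvable, with Schauder estimates up to the boundary \citep[Chapter 6]{GT}.

Let $u_m$ solve $L^*u_m=H_m$ in $\Omega$ with $u_m=0$ on $\partial\Omega$.
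It is a finite combination of Green functions.
Thus it is smooth on $\overline\Omega\setminus Z_m$ and its gradient is integrable.
Set
\[
J_m=M^\top\nabla u_m,\qquad \eta_m=\max_{\partial\Omega}|\nabla u_m| .
\]
Then $\dv J_m=H_m$.
The gradient of $u_m$ is normal to $\partial\Omega$, so Green's identity gives
\begin{equation}\label{eq:green}
\int\psi\,dH_m=\int_{\partial\Omega}\psi\,\gamma\,\partial_{\mathbf n}u_m\,ds
\quad\text{for every solution }\psi,
\end{equation}
where $\mathbf n$ is the outer normal.

\emph{Step 2: the maximum modulus bound.}
Write $\partial=(\partial_\mu-i\partial_\sigma)/2$, $\bar\partial=(\partial_\mu+i\partial_\sigma)/2$ and $w=2\partial u_m$.
Then $|w|=|\nabla u_m|$.
Off $Z_m$, the equation $L^*u_m=0$ gives $|\bar\partial w|\le C_0|w|$, where $C_0$ depends only on $\Omega$, $\nu$ and $\lambda$.
Let $\omega=\bar\partial w/w$ where $w\ne0$, and $\omega=0$ elsewhere. Put
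\[
S(\zeta)=\frac1\pi\int_\Omega\frac{\omega(\xi)}{\zeta-\xi}\,d\xi ,
\]
where $d\xi$ is area measure.
Since $|\omega|\le C_0$, the function $S$ is continuous and bounded independently of $m$.
It lies in $W^{1,2}_{\rm loc}$ and satisfies $\bar\partial S=\omega$ in $\Omega$.

Hence $\bar\partial(e^{-S}w)=0$ off $Z_m$, and $e^{-S}w$ is holomorphic there by Weyl's lemma.
Being integrable, it has at most a simple pole at each $\theta_k$.
So $e^{-S}w\prod_k(\zeta-\theta_k)$ is holomorphic in $\Omega$ and continuous on $\overline\Omega$.
The maximum modulus principle yields
\begin{equation}\label{eq:sim}
|\nabla u_m(\zeta)|\le C\eta_m\prod_{k=1}^n|\zeta-\theta_k|^{-1}.
\end{equation}
This is the required bound on $J_m$.
It also shows that $\eta_m>0$, because $H_m\ne0$.

\emph{Step 3: the limit.}
Let $v_m=u_m/\eta_m$.
By \eqref{eq:sim} and the boundary condition, the $v_m$ are eventually uniformly bounded on each compact subset of $\overline\Omega\setminus Z_\infty$.
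By the Schauder estimates, a subsequence converges smoothly on such subsets to a function $v$ with
\[
L^*v=0,\qquad \max_{\partial\Omega}|\partial_{\mathbf n}v|=1,\qquad |v(\zeta)|\le C\dist(\zeta,Z_\infty)^{-n}.
\]
Apply \eqref{eq:green} to $\psi=F(x|\cdot)-F_0(x)$.
It shows that $F(\cdot|H_m)/\eta_m$ converges in $L^1$ to the continuous function
\[
g(x)=\int_{\partial\Omega}\{F(x|\theta)-F_0(x)\}\,\gamma\,\partial_{\mathbf n}v\,ds .
\]

Because $v$ grows at most polynomially near $Z_\infty$, it extends to a Schwartz distribution $\tilde v$ on $\Omega$.
Then $T=L^*\tilde v$ is supported on $Z_\infty$, so it is a finite combination of derivatives of point masses.
Take $\chi\in C_c^\infty(\Omega)$ equal to one near $B$.
For a solution $\psi$, the function $L(\chi\psi)$ vanishes near $B$, and therefore
\begin{equation}\label{eq:T}
T(\psi)=\int vL(\chi\psi)=\lim_m\int v_mL(\chi\psi)
=\lim_m\frac1{\eta_m}\int\psi\,dH_m=\int_{\partial\Omega}\psi\,\gamma\,\partial_{\mathbf n}v\,ds .
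\end{equation}

\emph{Step 4: the limit is not zero.}
Suppose $g=0$.
Differentiating in $x$ and using \eqref{eq:T}, we get $T(f(x|\cdot))=0$ for all real $x$.
For a solution, $\partial\bar\partial\psi$ is a combination of first derivatives with smooth coefficients.
By induction on the order, every mixed derivative at a point is a fixed combination of pure ones.
So there are finitely many constants such that all solutions satisfy
\[
T(\psi)=\sum_{\theta\in Z_\infty}\Big[c_\theta\psi(\theta)+\sum_{l\ge1}\{a_{\theta l}\,\partial^l\psi(\theta)+b_{\theta l}\,\bar\partial^l\psi(\theta)\}\Big].
\]
With $\alpha=(\nu+1+i\lambda)/2$, we can write
\[
f(x|\theta)=\text{const}\cdot\sigma^\nu(x-\theta)^{-\alpha}(x-\bar\theta)^{-\bar\alpha}.
\]
Continue the identity $T(f(x|\cdot))=0$ analytically in $x$ towards a point $\theta\in Z_\infty$.
Use a path in the upper half-plane that avoids the other points and ends in a straight segment.
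As $x\to\theta$, the terms from the other points stay bounded.
The terms $f(x|\theta)$ and $\bar\partial^lf(x|\theta)$ are $O(|x-\theta|^{-\operatorname{Re}\alpha})$.
In contrast, $\partial^lf(x|\theta)$ is asymptotic to a nonzero multiple of $(x-\theta)^{-\alpha-l}$.

Starting from the largest $l$, we conclude that all $a_{\theta l}$ vanish.
Continuing towards $\bar\theta$ shows in the same way that all $b_{\theta l}$ vanish.
Then $c_\theta=0$, because $\operatorname{Re}\alpha>0$.
Thus $T$ vanishes on every solution.
Choosing in \eqref{eq:T} the solution with boundary values $\partial_{\mathbf n}v$ gives $\int_{\partial\Omega}\gamma(\partial_{\mathbf n}v)^2ds=0$.
This contradicts $\max_{\partial\Omega}|\partial_{\mathbf n}v|=1$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:tree}]
We drop the index $m$.
Let $A$ be a nonempty proper subset of $Z$ and put $\ell=\dist(A,Z\setminus A)$.
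We first show that
\begin{equation}\label{eq:gap}
|H(A)|\,\ell^r\le CD(H).
\end{equation}
Let $\delta=c_0\ell$.
Here $c_0\le1/3$ depends only on $B$ and $\Omega$, and is small enough that $\delta\le1$ and $2\delta<\dist(B,\partial\Omega)$.
Let $\chi(\zeta)$ equal one when $\dist(\zeta,A)\le\delta$, equal zero when $\dist(\zeta,A)\ge2\delta$, and be linear in this distance in between.
Its gradient has length at most $1/\delta$.
The gradient is supported on a set of area at most $4\pi n\delta^2$, all of whose points are at distance at least $\delta$ from $Z$.

By sparseness and the compactness of $B$, there is a fixed $\epsilon'\in(0,1]$ such that each Euclidean disc of radius $\epsilon'$ contains at most $r+1$ points of $Z$.
Hence $\prod_{\theta\in Z}|\zeta-\theta|\ge(\epsilon')^n\delta^{r+1}$ on the support of $\nabla\chi$.
By \eqref{eq:flow},
\[
|H(A)|=\Big|\int J\cdot\nabla\chi\Big|\le CD(H)\,\delta^{-r-1}\delta^{-1}\delta^2,
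\]
which proves \eqref{eq:gap}.

Now take a Euclidean minimum spanning tree of $Z$.
Removing an edge $e$ of length $\ell_e$ splits $Z$ into a set $A_e$ and its complement.
By minimality, these two sets are at distance exactly $\ell_e$.
Transporting mass along the tree gives
\[
\|H\|_W\le\sum_e|H(A_e)|\,\ell_e\le|H|^{1-1/r}\sum_e\{|H(A_e)|\,\ell_e^r\}^{1/r}\le C|H|^{1-1/r}D(H)^{1/r}.\qedhere
\]
\end{proof}

\end{document}
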